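\documentclass{article}
\usepackage[a4paper,total={6in,8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Risk}{\mathcal R}
\newcommand{\wt}{\widetilde w}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{How much can be gained by reparametrizing linear models:\\ The $\ell_1$-bias is universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
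\maketitle

\begin{abstract}
Entry-wise reparametrizations of gradient flow induce a large variety of regularizers in linear models. We prove that, statistically, all of them are dominated by weighted $\ell_1$-regularization. Consider Gaussian features with arbitrary covariance, any entry-wise reparametrization, and $M$ samples. We show that one can select $O(M)$ features in advance such that, with high probability, all iterates with bounded predictions lie in a weighted $\ell_1$-ball of radius $O(\sqrt M)$. The weight of a feature is its distance to the span of the selected ones. This holds simultaneously for all labels, losses, link functions and stopping times, and it extends, up to logarithms, to subgaussian and polynomial features. Consequently, a two-layer diagonal network on the same features, suitably rescaled, matches the risk of any entry-wise reparametrization to any fixed accuracy with polylogarithmic overhead in the sample size. Furthermore, no entry-wise reparametrization of $\exp(d^{o(1)})$ polynomial features of degree $\ell$ learns a neuron of degree $\ell$ in dimension $d$ from $d^{\ell-\eps}$ samples. Some hypothesis on the features is necessary: we construct polynomially many fixed features on which an entry-wise reparametrization learns such neurons from $O(d)$ samples.
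\end{abstract}

\section{Introduction}

When a model has more parameters than there are samples, the optimization method decides which of the many fitting predictors is returned. Reparametrized linear models are a standard testing ground for this implicit bias. They show behavior beyond the kernel regime, and yet their bias can be computed exactly.

Consider, for instance, a linear system $Az=y$ with $A\in\R^{M\times N}$ and $M\ll N$. Gradient flow on $\|Az-y\|_2^2$, started at the origin, finds the solution of least $\ell_2$-norm. After the Hadamard substitution $z=w_+^{\odot2}-w_-^{\odot2}$, a flow started near the origin approximately minimizes the $\ell_1$-norm instead, and therefore recovers sparse vectors from few samples \cite{VKR19,Woodworth}. Chou, Maly and St\"oger \cite{CMS} asked what else can be induced in this way. For a general entry-wise substitution $z=\rho(w)$, they identified the bias as the Bregman divergence of a separable potential with second derivative $([\rho^{-1}]')^2$, regardless of the loss and the link function. They used this formula to design $\ell_p$-type and Huber-type regularizers.

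The designer may thus choose one convex function per feature. The purpose of a regularizer is to learn from few samples, however, and the formula does not tell us how much this freedom is worth.

\subsection{Contribution}

We address two questions. \emph{Which structures can an entry-wise reparametrization exploit that a weighted $\ell_1$-norm cannot? Can such a reparametrization reproduce the sample efficiency that neural networks obtain by learning features?}

Let $\xi$ be a random input and let $\varphi_1,\dots,\varphi_N$ be square-integrable functions of $\xi$, called features. We write $f_z=\sum_jz_j\varphi_j$ and $\|f\|^2=\E f(\xi)^2$. Independent copies $\xi_1,\dots,\xi_M$ of $\xi$ define the matrix $A_{mj}=\varphi_j(\xi_m)$.

\begin{definition}\label{def:model}
A \emph{model} consists of the features, a map $\rho(w)=(\rho_1(w_1),\dots,\rho_N(w_N))$, and an initialization $w_0$ with $f_{\rho(w_0)}=0$. All three are fixed before the sample is drawn. Each $\rho_j$ is of one of two types:
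\begin{enumerate}[label=(R\arabic*)]
\item a $C^2$-function $\R^{n_j}\to\R$, where $n_j$ is arbitrary;
\item an injective $C^1$-function $\R\to\R$ such that $\rho_j'\ne0$ almost everywhere and $([\rho_j^{-1}]')^2$ is locally integrable on $\rho_j(\R)$.
\end{enumerate}
A \emph{flow} of the model is a solution of
\begin{equation}\label{eq:flow}
w'(t)=-\nabla_wL\big(\rho_{\rm link}(A\rho(w(t))),y\big),\qquad w(0)=w_0,
\end{equation}
for some $y\in\R^M$, some $C^1$-loss $L$ and some $C^1$-link $\rho_{\rm link}$. For entries of type (R2), we require that $\rho_j'(w_j(t))=0$ for only finitely many $t$ in each compact interval. We put $\wt(t)=\rho(w(t))$ and, for $\beta>0$,
\[
\mathcal F_\beta=\big\{f_{\wt(t)}:\ w\text{ is a flow defined at time }t,\ \ \|A\wt(t)\|_2\le\beta\sqrt M\big\}.
\]
\end{definition}

\begin{remark}\label{rem:model}
\begin{enumerate}[label=(\roman*)]
\item Type (R2) covers the reparametrizations and regular flows of \cite{CMS}. Type (R1) covers diagonal linear networks of any depth, balanced or not. Random features and random initializations are included by conditioning on them.
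\item The random set $\mathcal F_\beta$ depends on the sample only through the inputs. It contains every predictor with bounded training predictions that can be obtained by tuning the labels, loss, link and stopping time, even with full knowledge of the target. For the square loss and the identity link, the loss decreases, so $\|A\wt(t)\|_2\le2\|y\|_2$. The whole trajectory then lies in $\mathcal F_\beta$ whenever $\beta\sqrt M\ge2\|y\|_2$.
\end{enumerate}
\end{remark}

\noindent\textbf{Our contribution} has three parts.
\begin{itemize}
\item Theorem \ref{thm:main} shows that every model obeys a hidden weighted $\ell_1$-constraint. Its size is governed by $M$ and does not depend on $N$, on $\rho$, or on the conditioning of the features.
\item Corollaries \ref{cor:universal} and \ref{cor:complexity} deduce that the Hadamard parametrization is universal. For Gaussian features, they determine the sample complexity of the best reparametrization for any class of targets, at fixed accuracy and up to logarithms.
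\item Corollary \ref{cor:neuron} extends the polynomial sample barrier of kernel methods to all entry-wise reparametrizations of polynomial features. Theorem \ref{thm:gate} shows that the barrier can be broken if the features are unrestricted.
\end{itemize}

Two special cases convey the content of these results. To state the first, fix scales $c\in\R^N_{>0}$ and an accuracy $\gamma\in(0,1]$. Given $M'$ labeled samples with feature matrix $A'$ and labels $y'$, run gradient flow on
\begin{equation}\label{eq:hadamard}
\frac1{M'}\big\|A'\big(c\odot(w_+^{\odot2}-w_-^{\odot2})\big)-y'\big\|_2^2,\qquad w_\pm(0)=(2N)^{-1/2}\one .
\end{equation}
Stop as soon as $\|w_+\|_2^2+\|w_-\|_2^2=3\log(4N)$ or $t=\log(2N)/\gamma$. We call the resulting predictor $\hat f$ the \emph{Hadamard estimator}. The risk of $f$ with respect to a label $Y$ is $\Risk(f)=\E(f(\xi)-Y)^2$.

\begin{theorem}\label{thm:intro1}
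Let the features be jointly Gaussian and centered, with any covariance. For every model, every $M$ and every $\beta\ge1$, there are scales $c\in\R_{>0}^N$ with the following property. Let $Y$ be any label with $\E Y^2\le1$ and $\|Y\|_{L^p}\le\sqrt p$ for all $p\ge2$, and let $\gamma\in(0,1]$. If
\[
M'\ge C\beta^2\gamma^{-2}M\log^5(2N/\gamma),
\]
then $\Risk(\hat f)\le\inf_{f\in\mathcal F_\beta}\Risk(f)+\gamma$ with probability at least $0.9$. The constant $C$ is absolute.
\end{theorem}

The order of the quantifiers matters: one choice of $c$ serves all labels, so the scales cannot encode the target.

For the second special case, let $\xi\sim\mathcal N(0,I_d)$ and let $\sigma$ be a fixed polynomial of degree $\ell$. For a unit vector $u$, consider the neuron $f^u(\xi)=\sigma(\langle u,\xi\rangle)$. We normalize $\|f^u\|=1$ and denote by $\sigma_0,\dots,\sigma_\ell$ the coefficients of $\sigma$ in the orthonormal Hermite basis.

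\begin{theorem}\label{thm:intro2}
Fix $\eps,\beta>0$ and let $d\to\infty$. Take any models with $N\le\exp(d^{o(1)})$ features that are polynomials of degree at most $\ell$. Let $u$ be uniform on the sphere and independent of the inputs. If $M\le d^{\ell-\eps}$, then with probability $1-o(1)$,
\[
\inf_{f\in\mathcal F_\beta}\|f-f^u\|\ge|\sigma_\ell|-o(1).
\]
\end{theorem}

The theorem applies to the random features and the tangent features of a two-layer network with activation $\sigma$. It is not an approximation bound, since the features may span all polynomials of degree at most $\ell$. In that case least squares recovers $f^u$ from $\binom{d+\ell}{\ell}$ samples, so the exponent $\ell$ is optimal. In contrast, two-layer networks with a suitably trained first layer learn $f^u$ from $d\operatorname{polylog}d$ samples \cite{LOSW}.

\begin{remark}
The comparison in Theorem \ref{thm:intro1} has additive accuracy $\gamma$. It does not compare thresholds for exact recovery. We prove that the scales $c$ exist and do not claim that they can be computed efficiently. Our results do not cover flows that pause at degenerate points of $\rho$, or gradient descent on $w$ with a fixed positive step size.
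\end{remark}

\subsection{Related work}

The correspondence between reparametrized gradient flow, mirror flow and Bregman projections was developed in \cite{Gunasekar,Woodworth,AW,LWLA,CMS}; see \cite{Vega} for a recent treatment of time-warped flows. We use it in Lemma \ref{lem:potential} and claim no novelty there. Li et al.\ \cite{LWLA} also realize general mirror flows by reparametrizations that couple the entries, so the entry-wise structure is a real restriction.

Optimal regularizers have been studied for specific signal models. Traonmilin, Gribonval and Vaiter \cite{TGV} prove optimality of the $\ell_1$-norm for sparse vectors with respect to restricted isometry criteria. Celentano and Montanari \cite{CM} bound the asymptotic performance of convex penalties for isotropic Gaussian designs. Kelner et al.\ \cite{KKMR1,KKMR2} study preconditioned and rescaled versions of the Lasso for sparse targets and correlated designs. We assume nothing about the targets. Approximate sparsity is our conclusion.

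Kernel methods need about $d^\ell$ samples to learn components of degree $\ell$ \cite{GMMM,MMM}. Lower bounds that allow arbitrary training rules on fixed features bound the number of features or the size of the coefficients \cite{YS,KMS,Barzilai}. They give no obstruction once the features represent the target, and the predictors in $\mathcal F_\beta$ need not lie in a subspace of dimension $M$. On the positive side, an $\ell_1$-penalty over a continuum of neurons adapts to ridge functions \cite{Bach}. This motivated Celentano, Misiakiewicz and Montanari \cite{CMM} to study separable convex penalties on finitely many random features. They prove approximation of the infinite-width solution for $\ell_p$-penalties with $p>1$, and hardness for $p=1$. For polynomial features, our results give an unconditional sample lower bound for all such penalties at once. Fawzi \cite{Fawzi} proved a related geometric obstruction for polyhedral approximations of the semidefinite cone. Our proof of Corollary \ref{cor:neuron} uses hypercontractivity in a similar way.

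We borrow several tools. Assumption \ref{as:design} is modeled on the conditions in \cite{MMM}. Lemma \ref{lem:design} is a version of the quotient property \cite{Woj} for non-orthogonal systems, and its proof uses Maurey's empirical method as in \cite{RV}. Selection by maximal volume goes back to Auerbach's lemma, cf.\ \cite{AK}. The analysis of \eqref{eq:hadamard} follows the entropy arguments of \cite{KW,VKR20}. The new step is to extract $\ell_1$-weights from the random hyperplanes that certify that a sublevel set of the regularizer cannot fit all bounded labels.

\subsection{Outline and Notation}

Section \ref{sec:main} states the general results and derives Theorems \ref{thm:intro1} and \ref{thm:intro2}. Section \ref{sec:proofs} contains the remaining proofs.

We write $[N]=\{1,\dots,N\}$ and use $\odot$ for entry-wise products and powers. The vector $z_I$ agrees with $z$ on $I$ and vanishes elsewhere. Inner products, distances and projections of functions refer to $L^2$. For $J\subset[N]$, we set
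\begin{equation}\label{eq:seminorm}
E_J=\spn\{\varphi_j:j\in J\},\qquad \|z\|_J=\sum_{j=1}^N\dist(\varphi_j,E_J)\,|z_j| .
\end{equation}
Unless stated otherwise, $C$ depends only on the constants $K$ and $\ell$ introduced below, and it may change from line to line. We use hypercontractivity in the following form \cite{OD}: a polynomial $g$ of degree $n$ in independent standard Gaussians, or in independent uniform signs, satisfies $\|g\|_{L^p}\le(p-1)^{n/2}\|g\|_{L^2}$ for $p\ge2$.

\section{The statistical reach of entry-wise reparametrizations}\label{sec:main}

\subsection{General framework and main result}

Our assumption concerns a space that contains the features. It places no condition on their number, norms or correlations.

\begin{assumption}\label{as:design}
The features lie in a finite-dimensional space $\Hs\subset L^2$. There are $K,\kappa\ge1$ and $\ell\in\mathbb N$ such that, for all $p\ge2$:
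\begin{enumerate}[label=(A\arabic*)]
\item \underline{Moments}: $\|f\|_{L^p}\le Kp^{\ell/2}\|f\|$ for all $f\in\Hs$.
\item \underline{Thin shell}: $\big\|\sum_{i=1}^kf_i^2-k\big\|_{L^p}\le Kp^\ell\sqrt{\kappa k}$ for all orthonormal $f_1,\dots,f_k\in\Hs$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:examples}
Assumption \ref{as:design} holds in the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\Hs$ consists of the linear functions of a vector with independent, centered, subgaussian entries of unit variance. Here $\ell=\kappa=1$, and $K$ depends only on the largest subgaussian norm.
\item $\Hs$ consists of the polynomials of degree at most $\ell$ in $\xi\sim\mathcal N(0,I_d)$. Here $\kappa=d^{\ell-1}$, and $K$ depends only on $\ell$.
\end{enumerate}
\end{lemma}

We refer to (i) with Gaussian entries as the \emph{Gaussian case}. The next definition lists all that we need to know about the implicit regularizer.

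\begin{definition}
A convex function $R\colon\R^N\to[0,\infty]$ is \emph{solid} if it vanishes exactly at $0$ and $R(z_I)\le R(z)$ for all $z$ and all $I\subset[N]$. A vector $z$ is \emph{$R$-minimal} if $R(z)<\infty$ and $R(z)\le R(z')$ whenever $Az'=Az$.
\end{definition}

\begin{lemma}\label{lem:potential}
For every model there is a solid function $R$, depending only on $\rho$ and $w_0$, such that $\wt(t)-\wt(0)$ is $R$-minimal for every flow and every time $t$.
\end{lemma}

In particular, every element of $\mathcal F_\beta$ equals $f_z$ for an $R$-minimal $z$ with $\|Az\|_2\le\beta\sqrt M$.

\begin{theorem}[Hidden $\ell_1$-constraint]\label{thm:main}
Let Assumption \ref{as:design} hold, let $R$ be solid, and let $\beta>0$ and $\delta\in(0,\frac12]$. Put $M_*=\max\{M,\kappa\}$ and
\begin{equation}\label{eq:s}
s=\begin{cases}C\,(M+\log(1/\delta))&\text{in the Gaussian case},\\ C\,M_*\log^{2\ell+1}(M_*/\delta)&\text{in general}.\end{cases}
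\end{equation}
There is a deterministic set $J\subset[N]$ with $|J|\le s$ such that, with probability at least $1-\delta$, every $R$-minimal $z$ with $\|Az\|_2\le\beta\sqrt M$ satisfies
\begin{equation}\label{eq:main}
\|z\|_J\le\sqrt s\,\big(\beta+\|f_z\|\big).
\end{equation}
\end{theorem}

The proof is given in Section \ref{sec:proofmain}. We add three comments.
\begin{enumerate}[label=(\roman*)]
\item \textbf{The weights.} In the Gaussian case, $\dist(\varphi_j,E_J)$ is the conditional standard deviation of feature $j$ given the features in $J$. If $A$ has independent standard Gaussian entries, \eqref{eq:main} reads $\|z_{J^c}\|_1\le\sqrt s(\beta+\|z\|_2)$.
\item \textbf{Other estimators.} Every norm that is invariant under sign changes of the entries is solid. Minimizers of $R$-penalized empirical risks are $R$-minimal, for any loss and any positive penalty parameter. The theorem therefore also covers ridge regression, the elastic net, group penalties and sorted $\ell_1$-penalties.
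\item \textbf{Commuting quadratic parametrizations.} Commuting symmetric matrices are simultaneously diagonalizable. The parametrizations of this type in \cite{LWLA} thus become entry-wise after a rotation of the parameters and a linear change of the features, and are covered as well.
\end{enumerate}

\subsection{How to replace any reparametrization by the Hadamard one}

The Hadamard estimator competes with any ball of the form \eqref{eq:main}. Call a label $Y$ \emph{normalized} if $\E Y^2\le1$ and $\|Y\|_{L^p}\le Kp^{\ell/2}$ for all $p\ge2$. Noise and misspecification are allowed.

\begin{proposition}\label{prop:hadamard}
Let Assumption \ref{as:design} hold, let $W\ge1$, and let $J\subset[N]$ satisfy $|J|\le W^2$. There are scales $c\in\R^N_{>0}$ with the following property. For every normalized label and every $\gamma\in(0,1]$, if $M'\ge CW^2\gamma^{-2}\log^{2\ell+3}(2N/\gamma)$, then with probability at least $0.95$,
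\[
\Risk(\hat f)\le\inf_{\|z\|_J\le W}\Risk(f_z)+\gamma .
\]
\end{proposition}

\begin{corollary}[Universality]\label{cor:universal}
Let Assumption \ref{as:design} hold, let $\beta\ge1$, and define $s$ by \eqref{eq:s} with $\delta=0.01$. For every model there are scales $c$ with the following property. For every normalized label and every $\gamma\in(0,1]$, if $M'\ge C\beta^2s\gamma^{-2}\log^{2\ell+3}(2N/\gamma)$, then
\[
\Risk(\hat f)\le\inf_{f\in\mathcal F_\beta}\Risk(f)+\gamma
\]
with probability at least $0.9$.
\end{corollary}

\begin{proof}
Take $J$ from Lemma \ref{lem:potential} and Theorem \ref{thm:main}, and apply Proposition \ref{prop:hadamard} with $W=(\beta+2)\sqrt s$. On the event of the theorem, every $f\in\mathcal F_\beta$ with $\|f\|\le2$ equals $f_z$ for some $z$ with $\|z\|_J\le W$. Every $f$ with $\|f\|>2$ has $\Risk(f)>1\ge\Risk(0)$.
\end{proof}

Theorem \ref{thm:intro1} is the Gaussian case of Corollary \ref{cor:universal}.

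We can now describe what the best reparametrization achieves. Fix the features, a subset $\mathcal T$ of the unit ball of $\Hs$, and $\eps\in(0,\frac12]$. Let $M_\eps(\mathcal T)$ be the least $M$ for which some model has the following property: for each $f\in\mathcal T$, with probability at least $\frac12$, the flow with square loss, identity link and labels $f(\xi_m)$ comes within distance $\eps$ of $f$. Let $s_\eps(\mathcal T)$ be the least positive integer $n$ for which there is a set $J$ with $|J|\le n$ such that each $f\in\mathcal T$ is within distance $\eps$ of some $f_z$ with $\|z\|_J\le\sqrt n$. The second quantity involves neither samples nor dynamics.

\begin{corollary}[Sample complexity]\label{cor:complexity}
In the Gaussian case,
\[
s_\eps(\mathcal T)\le CM_\eps(\mathcal T)\qquad\text{and}\qquad M_{2\eps}(\mathcal T)\le C\eps^{-4}\log^5(2N/\eps)\,s_\eps(\mathcal T).
\]
\end{corollary}

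\begin{proof}
Take a model that attains $M=M_\eps(\mathcal T)$, and apply Theorem \ref{thm:main} with $\beta=20$ and $\delta=0.01$. Let $f\in\mathcal T$. By Markov's inequality, $\|y\|_2\le10\sqrt M$ with probability at least $0.99$. This event, the event of the theorem, and the success event of the flow have a common point. By Remark \ref{rem:model}(ii), there is therefore a $z$ with $\|f_z-f\|\le\eps$ and $\|z\|_J\le22\sqrt s$. Since $J$ does not depend on $f$, the first inequality follows. The second is Proposition \ref{prop:hadamard} with $W^2=s_\eps(\mathcal T)$ and $\gamma=\eps^2$, because \eqref{eq:hadamard} is itself a model.
\end{proof}

\subsection{Learning a single neuron}

A random neuron has small correlation with each member of a fixed list of functions. Theorem \ref{thm:main} transfers this property to all iterates.

\begin{corollary}[Kernel barrier]\label{cor:neuron}
Let $\xi\sim\mathcal N(0,I_d)$ with $d\ge\ell$, and consider a model whose features are polynomials of degree at most $\ell$. Let $u$ be uniform on the sphere and independent of the inputs. Define $s$ by the second line of \eqref{eq:s} with $\kappa=d^{\ell-1}$. With probability at least $1-2\delta$,
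\[
\inf_{f\in\mathcal F_\beta}\|f-f^u\|\ge|\sigma_\ell|-\frac{\ell^2}d-C(\beta+2)\sqrt{\frac{s\log^\ell(2N/\delta)}{d^\ell}} .
\]
\end{corollary}

\begin{proof}
Take $J$ from Theorem \ref{thm:main}; it does not depend on $u$. Write $u=O\zeta/\sqrt d$, where $O$ is a Haar orthogonal matrix and $\zeta\in\{\pm1\}^d$ is uniform and independent of $O$. Condition on $O$ and rotate the coordinates so that $O=I_d$. The function
\[
g_\zeta(\xi)=\binom d\ell^{-1/2}\sum_{|I|=\ell}\ \prod_{i\in I}\zeta_i\xi^{(i)}
\]
has norm one, where $\xi^{(i)}$ is the $i$-th coordinate of $\xi$. The Hermite expansion of $f^u$ gives $\langle f^u,\prod_{i\in I}\xi^{(i)}\rangle=\sigma_\ell\sqrt{\ell!}\prod_{i\in I}u_i$. Hence
\begin{equation}\label{eq:corr}
|\langle g_\zeta,f^u\rangle|=|\sigma_\ell|\prod_{i<\ell}(1-i/d)^{1/2}\ge|\sigma_\ell|-\ell^2/d .
\end{equation}
For fixed $v\in L^2$, the variable $\langle g_\zeta,v\rangle$ is a polynomial of degree $\ell$ in $\zeta$. By Bessel's inequality, its second moment is at most $\|v\|^2/\binom d\ell$. Let $v$ range over an orthonormal basis of $E_J$ and the projections of the features onto $E_J^\perp$, which makes at most $2N$ functions. By hypercontractivity and a union bound, with probability at least $1-\delta$ all of them satisfy
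\[
|\langle g_\zeta,v\rangle|\le\eta\|v\|,\qquad \eta=Cd^{-\ell/2}\log^{\ell/2}(2N/\delta).
\]
Split $f=f_z\in\mathcal F_\beta$ into its components in $E_J$ and $E_J^\perp$. On the event of Theorem \ref{thm:main},
\[
|\langle g_\zeta,f\rangle|\le\eta\big(\sqrt s\,\|f\|+\|z\|_J\big)\le2\eta\sqrt s\,(\beta+\|f\|).
\]
If $\|f\|\le2$, this and \eqref{eq:corr} give the claim. Otherwise $\|f-f^u\|\ge1\ge|\sigma_\ell|$.
\end{proof}

Theorem \ref{thm:intro2} follows by taking $\delta=1/d$.

One might expect that a convex separable regularizer on polynomially many fixed features can never learn a hidden direction efficiently. This is false.

\begin{theorem}[Breaking the barrier]\label{thm:gate}
Let $\xi\sim\mathcal N(0,I_d)$, $\ell\ge2$, $\sigma_1\ne0$ and $\eps\in(0,1)$. Let $M\ge C_\sigma\eps^{-4}d$, where $C_\sigma$ depends only on $\sigma$. There is a model with smooth increasing $\rho_j\colon\R\to\R$ and
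\[
N\le2\binom{d+\ell}\ell+200M^2
\]
features that has the following property. For every unit vector $u$, with probability at least $0.9$, the flow with square loss, identity link and labels $f^u(\xi_m)$ converges to an interpolating predictor $f$ with $\|f-f^u\|\le\eps$.
\end{theorem}

The proof of Corollary \ref{cor:neuron} used the features only through the conclusion of Theorem \ref{thm:main}. Theorem \ref{thm:gate} therefore shows that this conclusion cannot hold for arbitrary features.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemmas \ref{lem:examples} and \ref{lem:potential}}\label{sec:prooflemmas}

\begin{proof}[Proof of Lemma \ref{lem:examples}]
(i) Property (A1) is the subgaussian Khintchine inequality. For an orthogonal projection $P$ of rank $k$, the Hanson--Wright inequality gives $\|\xi^TP\xi-k\|_{L^p}\le K'(\sqrt{pk}+p)$, where $K'$ depends only on the subgaussian norms. This implies (A2). See \cite{HDP} for both inequalities.

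(ii) Property (A1) is hypercontractivity. Since $\sum_if_i^2$ has mean $k$ and degree at most $2\ell$, property (A2) follows once we show that its variance is at most $C_\ell d^{\ell-1}k$. In the orthonormal Hermite basis $(h_\alpha)_{|\alpha|\le\ell}$, we have $\sum_if_i^2=\sum_{\alpha,\alpha'}P_{\alpha\alpha'}h_\alpha h_{\alpha'}$ with $\|P\|_F^2=k$. It thus suffices to bound by $C_\ell d^{\ell-1}$ the operator norm of the symmetric matrix
\[
T_{(\alpha,\alpha'),(\nu,\nu')}=\operatorname{Cov}(h_\alpha h_{\alpha'},h_\nu h_{\nu'}).
\]
By hypercontractivity, its entries are bounded in terms of $\ell$.

Fix a row and let $I$ be the union of the supports of $\alpha$ and $\alpha'$, so that $|I|\le2\ell$. If $\nu$ and $\nu'$ differ outside $I$, the entry vanishes by orthogonality. If both vanish on $I$, it vanishes by independence. In the remaining case, $\nu$ and $\nu'$ agree outside $I$, and their common part there has degree at most $\ell-1$. Hence each row has at most $C_\ell d^{\ell-1}$ nonzero entries. The operator norm of a symmetric matrix is at most its largest absolute row sum, which proves the claim.
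\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:potential}]
Put $z(t)=\wt(t)-\wt(0)$ and
\[
\lambda(t)=-\int_0^t\nabla_vL(\rho_{\rm link}(v),y)\big|_{v=A\wt(\tau)}\,d\tau,\qquad\theta(t)=A^T\lambda(t).
\]
Then \eqref{eq:flow} reads $w_j'=\theta_j'\nabla\rho_j(w_j)$. If $\rho_j$ is of type (R1) and $\nabla\rho_j(w_{0,j})=0$, the entry never moves. We then set $H_j(0)=0$ and $H_j=\infty$ elsewhere. For all other entries, we construct a continuous, strictly increasing function $h_j$ on an open interval, depending only on $\rho_j$ and $w_{0,j}$, such that $h_j(0)=0$ and $h_j(z_j(t))=\theta_j(t)$.

For type (R1), let $\Phi_j$ be the maximal solution of $\Phi_j'=\nabla\rho_j(\Phi_j)$ with $\Phi_j(0)=w_{0,j}$. By uniqueness, $w_j(t)=\Phi_j(\theta_j(t))$. Here $\theta_j$ cannot reach a finite endpoint of the domain of $\Phi_j$, because $\Phi_j$ leaves every compact set there. The function $\rho_j\circ\Phi_j-\wt_j(0)$ has derivative $\|\nabla\rho_j(\Phi_j)\|_2^2>0$, and we let $h_j$ be its inverse.

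For type (R2), we follow \cite{CMS} and set $h_j(x)=\int_0^x[\rho_j^{-1}]'(\wt_j(0)+v)^2\,dv$. The continuous functions $h_j(z_j(t))$ and $\theta_j(t)$ vanish at $t=0$. Their derivatives agree whenever $\rho_j'(w_j(t))\ne0$, so they coincide.

Let $H_j(x)=\int_0^xh_j$ on the domain of $h_j$, and let $H_j=\infty$ outside it. The function $R(z)=\sum_jH_j(z_j)$ is solid, and $A^T\lambda(t)$ is a subgradient of $R$ at $z(t)$. This implies that $z(t)$ is $R$-minimal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Let $S\colon\Hs\to\R^M$, $Sf=(f(\xi_m))_{m}$, be the sampling operator, so that $Az=Sf_z$. The proof rests on the following estimate, which we establish in Section \ref{sec:proofdesign}. It requires no upper bound on the norms of the $v_i$.

\begin{lemma}\label{lem:design}
There are $k\in\mathbb N$ and $\Lambda>0$, depending only on $M,\delta,K,\ell,\kappa$, with the following property. Suppose that each of $v_1,\dots,v_k\in\Hs$ has distance at least $1$ from the span of the others. Then, with probability at least $1-\delta/2$,
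\begin{equation}\label{eq:design}
\sum_{i=1}^k|\langle\lambda,Sv_i\rangle|\ge\frac k\Lambda\qquad\text{for all unit vectors }\lambda\in\R^M .
\end{equation}
One can take $k\le CM_*\log^{2\ell}(M_*/\delta)$ and $\Lambda\le C\log^{(\ell+1)/2}(M_*/\delta)$. In the Gaussian case, one can take $k\le C(M+\log(1/\delta))$ and $\Lambda\le C$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If the features span a space of dimension less than $k$, let $J$ index a basis of it. Then $\|z\|_J=0$ for all $z$. We may therefore assume that the dimension is at least $k$.

For $r\ge0$, let $Z_r=\{z:R(z)\le r\}$. Let $\mathcal B_r$ be the event that some unit vector $\lambda\in\R^M$ satisfies
\begin{equation}\label{eq:certificate}
\langle\lambda,Az\rangle\le\beta\sqrt M\qquad\text{for all }z\in Z_r .
\end{equation}
The pairs $(A,\lambda)$ with this property form a closed set. Hence $\mathcal B_r$ is measurable, and on $\mathcal B_r$ we can choose $\lambda$ measurably, for instance as the lexicographic minimum. The events $\mathcal B_r$ decrease in $r$, and $\mathcal B_0$ is certain. Define
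\[
r_*=\sup\{r\ge0:\Prob(\mathcal B_r)>\delta\}\in[0,\infty].
\]

\emph{Step 1: Minimal vectors stay below level $r_*$.} Suppose that $r_*<\infty$. The event $\bigcup_{r>r_*}\mathcal B_r$ is an increasing countable union of events of probability at most $\delta$, so it has probability at most $\delta$. Let $z$ be $R$-minimal with $\|Az\|_2\le\beta\sqrt M$, and suppose that $R(z)>r>r_*$. By minimality, $Az$ does not belong to the convex set $AZ_r$. A separating hyperplane gives a unit vector $\lambda$ with
\[
\langle\lambda,Az'\rangle\le\langle\lambda,Az\rangle\le\beta\sqrt M\qquad\text{for all }z'\in Z_r,
\]
so $\mathcal B_r$ occurs. Thus, with probability at least $1-\delta$, all vectors $z$ in the theorem satisfy $R(z)\le r_*$. If $r_*=0$, they vanish and we are done. From now on, let $r_*\in(0,\infty]$.

\emph{Step 2: The hyperplanes define weights.} Fix $r<r_*$, so that $\Prob(\mathcal B_r)>\delta$. With $\lambda$ chosen as above, define the deterministic numbers
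\[
\omega_j=\E\big[\,|\langle\lambda,S\varphi_j\rangle|\ \big|\ \mathcal B_r\big].
\]
Fix $z\in Z_r$. On $\mathcal B_r$, let $I=\{j:z_j\langle\lambda,S\varphi_j\rangle>0\}$. Since $R$ is solid, $z_I\in Z_r$, and \eqref{eq:certificate} yields
\[
\sum_j|z_j|\,|\langle\lambda,S\varphi_j\rangle|=2\langle\lambda,Az_I\rangle-\langle\lambda,Az\rangle\le2\beta\sqrt M+\|Az\|_2 .
\]
Let $q=\max\{2,\log(1/\delta)\}$. By H\"older's inequality,
\[
\E\big[\|Az\|_2\mid\mathcal B_r\big]\le\delta^{-1/q}\big(\E\|Az\|_2^q\big)^{1/q}\le V\|f_z\|,
\]
where $V=eKq^{\ell/2}\sqrt M$ by (A1) and Minkowski's inequality. In the Gaussian case we may take $V=C\sqrt{M+q}$. In both cases we can assume $V\ge2\sqrt M$. Taking conditional expectations gives
\begin{equation}\label{eq:weights}
\sum_j\omega_j|z_j|\le V(\beta+\|f_z\|)\qquad\text{for all }z\in Z_r .
\end{equation}

\emph{Step 3: The weights dominate the distances to a small span.} Let $\eta>0$ and $v_j=\varphi_j/(\omega_j+\eta)$. Among all $I\subset[N]$ with $|I|=k$, choose one that maximizes the volume of the parallelepiped spanned by $(v_i)_{i\in I}$. This volume is positive. Let
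\[
\Delta=\min_{i\in I}\dist(v_i,E_{I\setminus\{i\}})>0,
\]
let $i_0$ attain the minimum, and put $J=I\setminus\{i_0\}$. Replacing $v_{i_0}$ by any other $v_j$ cannot increase the volume. Therefore
\begin{equation}\label{eq:volume}
\dist(v_j,E_J)\le\Delta\qquad\text{for all }j\in[N].
\end{equation}
Lemma \ref{lem:design} applies to the deterministic functions $(v_i/\Delta)_{i\in I}$. Its conclusion fails with probability at most $\delta/2$. It therefore holds with conditional probability at least $\frac12$ given $\mathcal B_r$, and
\[
k\ge\sum_{i\in I}\frac{\omega_i}{\omega_i+\eta}=\E\Big[\sum_{i\in I}|\langle\lambda,Sv_i\rangle|\ \Big|\ \mathcal B_r\Big]\ge\frac{\Delta k}{2\Lambda}.
\]
Hence $\Delta\le2\Lambda$, and \eqref{eq:volume} gives $\dist(\varphi_j,E_J)\le2\Lambda(\omega_j+\eta)$ for all $j$. There are finitely many sets $J$, so one of them works along a sequence $\eta\to0$. For this set, \eqref{eq:weights} implies
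\begin{equation}\label{eq:level}
\|z\|_J\le2\Lambda V(\beta+\|f_z\|)\qquad\text{for all }z\in Z_r .
\end{equation}

\emph{Step 4: Passing to level $r_*$.} Again, one set $J$ works along a sequence $r\uparrow r_*$. For this set, \eqref{eq:level} holds whenever $R(z)<r_*$. If $r_*=\infty$, this covers all $R$-minimal vectors. If $R(z)=r_*<\infty$, then $R(tz)\le tr_*<r_*$ for $t\in(0,1)$, and we let $t\uparrow1$. Together with Step 1, this proves \eqref{eq:main}, since $k\le s$ and $4\Lambda^2V^2\le s$ when the constant in \eqref{eq:s} is large enough.
\end{proof}

\subsection{Proof of Lemma \ref{lem:design}}\label{sec:proofdesign}

Let $F=\spn\{v_1,\dots,v_k\}$ and $\Gamma=S|_F$. Let $g_1,\dots,g_k$ be the basis of $F$ that is dual to $(v_i)$. The norm of $g_i$ is the reciprocal of the distance from $v_i$ to the span of the others, so $\|g_i\|\le1$. For a unit vector $\lambda$,
\begin{equation}\label{eq:dual}
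\Gamma^*\lambda=\sum_{i=1}^kb_ig_i,\qquad b_i=\langle\lambda,Sv_i\rangle .
\end{equation}
We have to show that $\|b\|_1\ge k/\Lambda$.

\medskip\noindent\textbf{The Gaussian case.}
Let $k=2M+\lceil2\log(4/\delta)\rceil$, and let $\eta\in(0,1)$ be a small absolute constant. In an orthonormal basis of $F$, the operator $\Gamma$ is a standard Gaussian $M\times k$ matrix. Hence $\|\Gamma\|\le3\sqrt k$ with probability at least $1-e^{-k/2}$ \cite{HDP}.

Suppose that this bound holds and that $\|b\|_1\le\eta k$ for some $\lambda$. Then $\Gamma^*\lambda$ is the mean of a random element of $\{0,\pm\eta kg_1,\dots,\pm\eta kg_k\}$. Averaging $k$ independent copies shows that $\Gamma^*\lambda$ is within $\eta\sqrt k$ of one of at most $\binom{3k}k\le8^k$ fixed points. Fix an $\eta$-net of the unit sphere of $\R^M$ with at most $(3/\eta)^M$ elements. For some $\lambda_0$ in the net, $\Gamma^*\lambda_0$ is then within $4\eta\sqrt k$ of one of these points.

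For fixed $\lambda_0$, the vector $\Gamma^*\lambda_0$ is standard Gaussian in $F$. By a volume bound, a ball of radius $4\eta\sqrt k$ has Gaussian measure at most $(4\sqrt e\,\eta)^k$. The last event therefore has probability at most
\[
(3/\eta)^{k/2}\,(32\sqrt e\,\eta)^k\le e^{-k}
\]
if $\eta$ is small. Since $e^{-k/2}+e^{-k}\le\delta/2$, the lemma holds with $\Lambda=1/\eta$.

\medskip\noindent\textbf{The general case.}
Put
\[
p=C_0\log(M_*/\delta),\qquad Q=eKp^{\ell/2},\qquad k=\big\lceil(80eK)^2p^{2\ell}M_*\big\rceil .
\]
If $C_0$ is large enough in terms of $K$ and $\ell$, then $p\ge2+\log M$ and
\begin{equation}\label{eq:parameters}
80Q\sqrt{pM}\le\sqrt k,\qquad eKp^\ell\sqrt{\kappa k}\le k/4,\qquad13k^{5/2}e^{-p/2}\le\delta/2 .
\end{equation}
We first prove an upper estimate for $S$.

\begin{lemma}\label{lem:upper}
Let $\psi_1,\dots,\psi_n\in\Hs$ have norm at most $1$, where $n\le k$. With probability at least $1-4k^{3/2}e^{-p/2}$, every $f=\sum_ix_i\psi_i$ satisfies
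\[
\|Sf\|_2\le Q\big(\sqrt M\,\|f\|+4\sqrt p\,\|x\|_1\big).
\]
The same holds if $S$ is restricted to a fixed subset of the samples.
\end{lemma}

\begin{proof}
By (A1) and Markov's inequality, $\Prob(|g(\xi)|>Q\|g\|)\le e^{-p}$ for $g\in\Hs$. For $j\in[M]$, let $\mathcal N_j$ be the set of averages of $j$ elements of $\{\pm\psi_i\}$, with repetitions allowed. Then $|\mathcal N_j|\le(2k)^j$. Outside an event of probability at most
\[
\sum_{j\ge1}(2k)^j(Me^{-p})^{j/2}\le4k^{3/2}e^{-p/2},
\]
the following holds: for every $j$ and every $g\in\mathcal N_j$, fewer than $j/2$ samples satisfy $|g(\xi_m)|>Q\|g\|$. In particular, the case $j=1$ gives $|\psi_i(\xi_m)|\le Q$ for all $i$ and $m$.

Fix such a sample and assume $\|x\|_1=1$. Let $I$ index the $j$ largest values of $|f(\xi_m)|$. Draw $j$ independent elements of $\{\pm\psi_i\}$ with mean $f$, and let $g$ be their average. With respect to this draw,
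\[
\E\Big[j\|g-f\|^2+Q^{-2}\sum_{m\in I}(g-f)(\xi_m)^2\Big]\le2 .
\]
Choose $g\in\mathcal N_j$ for which the bracket is at most $2$. Then $\|g\|\le\|f\|+\sqrt{2/j}$, and fewer than $j/2$ indices $m\in I$ satisfy $|(g-f)(\xi_m)|>2Q/\sqrt j$. Some $m\in I$ avoids both exceptional sets. The $j$-th largest value of $|f(\xi_m)|$ is therefore at most $Q(\|f\|+4/\sqrt j)$. The claim follows from $\sum_{j\le M}1/j\le p$. The proof for a subsample is the same.
\end{proof}

Next we show that the Gram matrix $G=\Gamma\Gamma^*\in\R^{M\times M}$ is well conditioned. Its diagonal entries are $\sum_if_i(\xi_m)^2$, where $(f_i)$ is an orthonormal basis of $F$. By (A2) and \eqref{eq:parameters}, they all lie in $[3k/4,5k/4]$, except with probability $Me^{-p}$.

The columns of a Walsh matrix provide at most $2M$ sign vectors $\zeta\in\{\pm1\}^M$ over which $\zeta_m\zeta_{m'}$ averages to zero for all $m\ne m'$. The off-diagonal part $G_{\rm off}$ of $G$ is the average of the matrices $G-\operatorname{diag}(\zeta)G\operatorname{diag}(\zeta)$. Such a matrix has norm $2\|\Gamma_I\Gamma_{I^c}^*\|$, where $I=\{m:\zeta_m=1\}$ and $\Gamma_I$ uses only the samples in $I$.

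Condition on the samples in $I^c$. The range of $\Gamma_{I^c}^*$ has dimension at most $M$. Apply Lemma \ref{lem:upper} to an orthonormal basis of it and to the samples in $I$. This gives
\[
\|\Gamma_I\Gamma_{I^c}^*\|\le5Q\sqrt{pM}\,\|\Gamma\|\le\sqrt k\,\|\Gamma\|/16 .
\]
After a union bound over $\zeta$, we have $\|G_{\rm off}\|\le\sqrt k\,\|\Gamma\|/8$. Hence $\|\Gamma\|^2\le5k/4+\sqrt k\,\|\Gamma\|/8$, which forces $\|\Gamma\|\le2\sqrt k$. It follows that $\|G_{\rm off}\|\le k/4$, so all eigenvalues of $G$ are at least $k/2$.

Finally, apply Lemma \ref{lem:upper} to $g_1,\dots,g_k$. By \eqref{eq:dual} and \eqref{eq:parameters}, every unit vector $\lambda$ satisfies
\[
\frac k2\le\langle\lambda,G\lambda\rangle\le\|S\Gamma^*\lambda\|_2\le2Q\sqrt{Mk}+4Q\sqrt p\,\|b\|_1\le\frac k4+4Q\sqrt p\,\|b\|_1 .
\]
This is \eqref{eq:design} with $\Lambda=16Q\sqrt p$. The total failure probability is at most
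\[
Me^{-p}+(2M+1)\,4k^{3/2}e^{-p/2}\le13k^{5/2}e^{-p/2}\le\delta/2 .
\]
This completes the proof of Lemma \ref{lem:design}.\qed

\subsection{Proof of Proposition \ref{prop:hadamard}}

\emph{Choice of the scales.} Write $d_j=\dist(\varphi_j,E_J)$. Suppose that $\|z\|_J\le W$ and $\|f_z\|\le2$. Then $|z_j|\le W/d_j$ whenever $d_j>0$, so $f_z-\sum_{d_j>0}z_j\varphi_j$ ranges over a bounded subset of $E_J$. Choose $W_0>0$ such that every element of this subset is a combination of $(\varphi_j)_{j\in J}$ with coefficients of $\ell_1$-norm at most $W_0$. Put
\[
c_j=\begin{cases}2W/d_j&\text{if }d_j>0,\\ 2W_0&\text{if }d_j=0,\end{cases}\qquad\mathcal K=\operatorname{conv}\{\pm c_j\varphi_j:j\in[N]\}.
\]
Then $\mathcal K$ contains all these functions $f_z$, and $\dist(c_j\varphi_j,E_J)\le2W$ for all $j$. The construction does not involve the label.

Let $f_*$ minimize $\Risk$ on $\mathcal K$. Every function of norm greater than $2$ has risk greater than $1\ge\Risk(0)$. Hence $\|f_*\|\le2$ and $\Risk(f_*)\le\inf_{\|z\|_J\le W}\Risk(f_z)$.

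\medskip\emph{Optimization.} Let $\widehat\Risk$ be the empirical risk in \eqref{eq:hadamard}. It is convex as a function of $q=(w_+^{\odot2},w_-^{\odot2})\in\R^{2N}$. The flow satisfies $q'=-4q\odot\nabla\widehat\Risk(q)$, so $q$ stays positive. Let $q^*$ be a probability vector that represents $f_*$, and set
\[
D(t)=\sum_i\Big(q_i^*\log\frac{q_i^*}{q_i(t)}-q_i^*+q_i(t)\Big)\ge0 .
\]
Then $D(0)\le\log(2N)$, and convexity gives
\[
D'=4\langle q^*-q,\nabla\widehat\Risk(q)\rangle\le4\big(\widehat\Risk(q^*)-\widehat\Risk(q)\big).
\]
The inequality $a\log(a/b)-a+b\ge b/2-a\log2$ shows that $\|q\|_1\le2D+2\log2$.

We claim that
\begin{equation}\label{eq:opt}
\hat f\in\mathcal K':=3\log(4N)\,\mathcal K\qquad\text{and}\qquad\widehat\Risk(\hat f)\le\widehat\Risk(f_*)+\gamma/4 .
\end{equation}
The first statement follows from the stopping rule. Suppose that the second fails. Since the loss decreases along the flow, $D'<-\gamma$ up to the stopping time. Then $\|q\|_1\le2\log(4N)$ throughout, so the flow runs until $t=\log(2N)/\gamma$. At that time $D<0$, a contradiction.

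\medskip\emph{Generalization.} Let $\mathcal G=\{f\in\mathcal K':\|f\|\le3\}$. For $f\in\mathcal G$ and $p\ge2$, we have $\|f-Y\|_{L^p}\le4Kp^{\ell/2}$. By the Cauchy--Schwarz and Markov inequalities, there is $\tau\le C\log^{\ell/2}(2/\gamma)$ such that replacing the squared residual by its minimum with $\tau^2$ lowers $\Risk(f)$ by at most $\gamma/4$ on $\mathcal G$. The truncated square is $2\tau$-Lipschitz and bounded by $\tau^2$. Symmetrization, contraction and the bounded differences inequality \cite{BLM} give, with probability at least $0.99$,
\begin{equation}\label{eq:gen}
\sup_{f\in\mathcal G}\big(\Risk(f)-\widehat\Risk(f)\big)\le\frac\gamma4+\frac{4\tau\,\E\sup_{f\in\mathcal G}X(f)+2\tau^2}{\sqrt{M'}} .
\end{equation}
Here $X(f)=(M')^{-1/2}\sum_{m\le M'}\zeta_mf(\xi_m)$, where the $\zeta_m$ are independent uniform signs.

Split $f$ into its components in $E_J$ and $E_J^\perp$. The first contributes at most $3\sqrt{|J|}\le3W$ to $\E\sup X$. The second lies in $3\log(4N)$ times the convex hull of $2N$ fixed functions of norm at most $2W$. Khintchine's inequality and (A1) give $\|X(g)\|_{L^p}\le Kp^{(\ell+1)/2}\|g\|$ for $g\in\Hs$. Taking $p=2+\log(2N)$, we obtain
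\[
\E\sup_{f\in\mathcal G}X(f)\le CW\log^{(\ell+3)/2}(2N).
\]
By the assumption on $M'$, the right-hand side of \eqref{eq:gen} is at most $\gamma/2$. Chebyshev's inequality also gives $\widehat\Risk(f_*)\le\Risk(f_*)+\gamma/4$ with probability at least $0.99$.

On these two events, \eqref{eq:opt} and convexity show that every $f$ on the segment $[f_*,\hat f]$ with $\|f\|\le3$ satisfies
\[
\Risk(f)\le\widehat\Risk(f)+\gamma/2\le\Risk(f_*)+\gamma\le2 .
\]
A function of norm $3$ has risk at least $4$, so the segment contains no such function. Hence $\|\hat f\|<3$, and the last inequality applies to $\hat f$.\qed

\subsection{Proof of Theorem \ref{thm:gate}}

We split the input space into two regions. The dual variables of the samples in the first region will compute the classical correlation estimate $\hat u$ of $u$ \cite{Brillinger}. The reparametrization will then turn $\hat u$ into a neuron on the second region. In this proof, $C$ depends only on $\sigma$.

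\medskip\emph{The features.} Put $a=\eps^2/16$. By Lyapunov's convexity theorem, a finite non-atomic measure with values in a finite-dimensional space has convex range. Hence there is a set $\Omega_1\subset\R^d$ with $\E[\one_{\Omega_1}g]=a\,\E g$ for all polynomials $g$ of degree at most $2\ell+2$. Let $\Omega_2$ be its complement. Partition each of the two sets into $100M^2$ cells of equal probability. With probability at least $0.99$, the samples lie in distinct cells $U_1,\dots,U_M$. We work on this event.

For $x\in\R^d$, define the function
\[
\Psi_x(\xi)=\sigma(\langle x,\xi\rangle)+\sigma(0)(\|x\|_2^2-1).
\]
Then $\Psi_u=f^u$. Moreover, $\Psi_x$ is a polynomial in $x$ of degree at most $\ell$ without constant term. The space of such polynomials has a basis consisting of powers of linear forms. We can therefore write
\[
\Psi_x(\xi)=\sum_{i=1}^nP_i(\langle b_i,x\rangle)\,g_i(\xi),\qquad n\le\binom{d+\ell}\ell,
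\]
with nonconstant monomials $P_i$, vectors $b_i\in\R^d$ and polynomials $g_i$. Let $\eta>0$. The features are the indicators of all cells and the $2n$ functions
\[
\varphi_i^\pm(\xi)=\frac{\eta}{a\sigma_1M}\,\one_{\Omega_1}(\xi)\,\langle b_i,\xi\rangle\pm\one_{\Omega_2}(\xi)\,g_i(\xi).
\]

\emph{The reparametrization.} Let $\phi\colon\R\to\R$ be smooth with $\phi(0)=0$ and $\inf\phi'>0$. Put $\Phi(\theta)=\int_0^\theta\sqrt{\phi'}$ and $\rho_j=\phi\circ\Phi^{-1}$. Then $\Phi'=\rho_j'\circ\Phi$. As in Section \ref{sec:prooflemmas}, an entry with this reparametrization and $w_{0,j}=0$ satisfies $\wt_j=\phi(\theta_j)$, where $\theta=A^T\lambda$. It thus suffices to specify a function $\phi_j$ for each feature.

For cells in $\Omega_1$ we take $\phi(\theta)=\eta\theta$, and for cells in $\Omega_2$ we take $\phi(\theta)=\theta/\eta$. For $\varphi_i^\pm$ we take
\[
\phi_i^-(\theta)=\int_0^\theta\big(2+P_i'(v)^2\big)\,dv,\qquad\phi_i^+=\phi_i^-+P_i .
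\]
Both functions have derivative at least $1$.

\medskip\emph{The limit of the flow.} For the loss $\frac12\|A\wt-y\|_2^2$, we have $\lambda'=y-A\wt$. This is the gradient flow of
\[
\lambda\mapsto\sum_j\int_0^{(A^T\lambda)_j}\phi_j(v)\,dv-\langle y,\lambda\rangle .
\]
The cell features make this function strongly convex. Hence $\lambda(t)$ converges to the unique $\lambda$ for which $A\wt=y$.

Let $\mu_m$ be the limiting coefficient of $\one_{U_m}$. It equals $\eta\lambda_m$ if $\xi_m\in\Omega_1$, and $\lambda_m/\eta$ otherwise. The dual variables of $\varphi_i^\pm$ are
\[
\theta_i^\pm=\langle b_i,x(\mu)\rangle\pm\eta\sum_{\xi_m\in\Omega_2}\mu_mg_i(\xi_m),\qquad x(\mu)=\frac1{a\sigma_1M}\sum_{\xi_m\in\Omega_1}\mu_m\xi_m .
\]
In terms of $\mu$, the interpolation equations are therefore smooth in $(\mu,\eta,u)$, also at $\eta=0$. There they read
\[
\mu_m=y_m\quad(\xi_m\in\Omega_1),\qquad\mu_m+\Psi_{x(\mu)}(\xi_m)=y_m\quad(\xi_m\in\Omega_2).
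\]
This system has a unique solution $\mu^0$, and its Jacobian is triangular with unit diagonal. Put $\hat u=x(\mu^0)$. By the implicit function theorem and uniqueness for $\eta>0$, the limiting predictor of the flow converges in $L^2$, as $\eta\to0$, to
\[
f^0=\one_{\Omega_2}\Psi_{\hat u}+\sum_m\mu^0_m\one_{U_m}.
\]
For each sample, the convergence is uniform in $u$, because the sphere is compact. We can thus fix one $\eta>0$, independent of $u$ and of the sample, such that the distance to $f^0$ is at most $\eps/4$ outside a further event of probability $0.01$.

\medskip\emph{The error.} We have $\hat u=(a\sigma_1M)^{-1}\sum_m\one_{\Omega_1}(\xi_m)f^u(\xi_m)\xi_m$. The choice of $\Omega_1$ gives
\[
\E\hat u=u,\qquad\E\|\hat u-u\|_2^2\le\frac{Cd}{aM},\qquad\|\one_{\Omega_1}f^u\|=\sqrt a=\frac\eps4 .
\]
For $\|x\|_2\le2$, Gaussian moment bounds give $\|\Psi_x-f^u\|\le C\|x-u\|_2$. If $\xi_m\in\Omega_2$, then $\hat u$ equals the same sum with the $m$-th term omitted, and that sum is independent of $\xi_m$. Hence $\E[\|\mu^0\|_2^2\,\one\{\|\hat u\|_2\le2\}]\le CM$.

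By Markov's inequality, with probability at least $0.98$ we have $\|\hat u-u\|_2\le C\sqrt{d/(aM)}\le1$ and $\|\mu^0\|_2^2\le CM$. Since each cell has probability at most $1/(100M^2)$, we conclude that
\[
\|f^0-f^u\|\le C\sqrt{\frac d{aM}}+\frac\eps4+\frac C{\sqrt M}\le\frac{3\eps}4
\]
for $M\ge C_\sigma\eps^{-4}d$. The exceptional events have total probability less than $0.1$.\qed

\begin{thebibliography}{99}
\small
\bibitem{AW} E.~Amid and M.~K. Warmuth. Reparameterizing mirror descent as gradient descent. \emph{NeurIPS}, 2020.
\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74, 2008.
\bibitem{Bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{Barzilai} D.~Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
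\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Brillinger} D.~R. Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 1983.
\bibitem{CMM} M.~Celentano, T.~Misiakiewicz, and A.~Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.
\bibitem{CM} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 50, 2022.
\bibitem{CMS} H.-H. Chou, J.~Maly, and D.~St\"oger. How to induce regularization in linear models: A guide to reparametrizing gradient flow. arXiv:2308.04921, 2023.
\bibitem{Fawzi} H.~Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.
\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 2021.
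\bibitem{Gunasekar} S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. \emph{ICML}, 2018.
\bibitem{KMS} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. \emph{COLT}, 2020.
\bibitem{KKMR1} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. On the power of preconditioning in sparse linear regression. \emph{FOCS}, 2021.
\bibitem{KKMR2} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{COLT}, 2024.
\bibitem{KW} J.~Kivinen and M.~K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.}, 132, 1997.
\bibitem{LOSW} J.~D. Lee, K.~Oko, T.~Suzuki, and D.~Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. \emph{NeurIPS}, 2024.
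\bibitem{LWLA} Z.~Li, T.~Wang, J.~D. Lee, and S.~Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. arXiv:2207.04036, 2022.
\bibitem{MMM} S.~Mei, T.~Misiakiewicz, and A.~Montanari. Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.}, 59, 2022.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61, 2008.
\bibitem{TGV} Y.~Traonmilin, R.~Gribonval, and S.~Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.
\bibitem{VKR19} T.~Va\v{s}kevi\v{c}ius, V.~Kanade, and P.~Rebeschini. Implicit regularization for optimal sparse recovery. \emph{NeurIPS}, 2019.
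\bibitem{VKR20} T.~Va\v{s}kevi\v{c}ius, V.~Kanade, and P.~Rebeschini. The statistical complexity of early-stopped mirror descent. \emph{NeurIPS}, 2020.
\bibitem{Vega} C.~Vega, C.~Molinari, L.~Rosasco, and S.~Villa. Optimization by reparametrization: Time-warped mirror flows with singular geometry. arXiv:2610.07040, 2026.
\bibitem{HDP} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Woj} P.~Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.}, 10, 2010.
\bibitem{Woodworth} B.~Woodworth, S.~Gunasekar, J.~D. Lee, E.~Moroshko, P.~Savarese, I.~Golan, D.~Soudry, and N.~Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\bibitem{YS} G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. \emph{NeurIPS}, 2019.
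\end{thebibliography}

\end{document}
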